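# Non-orthogonality of eigenvectors in the planar limit: a proof without diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** By summing planar diagrams, Nowak and Tarnowski obtained a Bethe–Salpeter equation for the two-point eigenvector correlation function of non-Hermitian random matrices, and a closed formula for biunitarily invariant ensembles. We give short rigorous proofs of both results. As in their calculation, the limit $N\to\infty$ is taken before the regularization is removed. For ensembles converging in moments to a bounded operator, the Bethe–Salpeter equation, with its kernel continued analytically, is one block of the one-point equation at a triangular argument. For biunitarily invariant ensembles with a non-random limiting law of singular values, the closed formula follows directly from a Ward identity and the resolvent identity, without cumulants. It holds at any two distinct points of the open ring, and the singular values need not be bounded.

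## 1. Introduction

The eigenvalues of a non-normal operator describe only part of its behavior. Transient amplification and sensitivity to perturbations are governed by the angles between its eigenvectors [1]. For random matrices, Chalker and Mehlig [2] measured these angles by the overlaps $O_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle$ of left and right eigenvectors, normalized by $\langle L_i|R_j\rangle=\delta_{ij}$. The diagonal overlaps were soon linked to the quaternionic Green's function [3], and later to the single ring theorem [4]. Off-diagonal overlaps have been studied rigorously for the Ginibre ensemble [5], for the spherical and truncated unitary ensembles [6], and for matrices with independent entries [7].

The overlaps of an $N\times N$ matrix $X$ with eigenvalues $\lambda_i$ are generated by

$$\operatorname{Tr}\,(z_1-X)^{-1}(\bar z_2-X^\dagger)^{-1}=\sum_{i,j}\frac{O_{ij}}{(z_1-\lambda_i)(\bar z_2-\bar\lambda_j)} .$$

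Inside the spectrum the resolvents are regularized. For $Y=z-X$ and $\eta>0$, put

$$g=Y^\dagger(YY^\dagger+\eta^2)^{-1},\qquad a=\eta(YY^\dagger+\eta^2)^{-1},\qquad b=\eta(Y^\dagger Y+\eta^2)^{-1}.\tag{1}$$

A subscript $j=1,2$ means evaluation at $(z_j,\eta_j)$, and $r=|z|$. We write $\tau(\cdot)=\lim_{N\to\infty}\langle\frac1N\operatorname{Tr}\,\cdot\,\rangle$ and $h=\tau(g_1g_2^\dagger)$. The planar spectral density and eigenvector correlation functions are

$$\rho=\lim_{\eta\to0}\frac1\pi\partial_{\bar z}\tau(g),\qquad O_1=\lim_{\eta\to0}\frac1\pi\tau(a)^2,\qquad O_2=\lim_{\eta_1,\eta_2\to0}\frac1{\pi^2}\partial_{\bar z_1}\partial_{z_2}h ,\tag{2}$$

where the first limit is taken in the sense of distributions. These are the quantities computed by Nowak and Tarnowski [8], in the same order of limits. Whether the limits in $N$ and $\eta$ can be exchanged is a separate question, which is not settled in [8] or here.

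There are two main results in [8]. The general one is the Bethe–Salpeter equation

$$K=G(Q)\otimes G^T(P)+\left[G(Q)\otimes G^T(P)\right]BK .\tag{3}$$

It expresses the averaged product $K$ of two quaternionic resolvents through the Green's function $G$ and a series $B$ in the planar cumulants. The second concerns biunitarily invariant ensembles, for which $X$ and $UXV$ have the same law for all unitary $U,V$. It reads

$$O_2(z_1,z_2)=\frac1\pi\partial_{\bar z_1}\partial_{z_2}\frac{\bar z_1(z_1-z_2)O_1(r_1)+z_2(\bar z_1-\bar z_2)O_1(r_2)}{|z_1-z_2|^2\,[F(r_1)-F(r_2)]},\tag{4}$$

where $F$ is the radial cumulative distribution function of $\rho$.

In [8], equation (3) comes from a resummation of ladder diagrams. Bousseyroux [9] recently rederived it by a replica calculation with spherical integrals. To reach (4), both works compute the kernel $B$ for the biunitary class, insert the known one-point solution, invert a full $4\times4$ matrix and simplify the result. Both derivations are formal, and we know of no other.

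Our argument runs as follows. Section 2 fixes the assumptions and proves the one-point equation. In Section 3.1 we read off (3) from that equation, for every ensemble that converges in moments to a bounded operator. Sections 3.3–3.5 prove (4) at distinct points of the open ring, whenever the singular values have a non-random limiting law. This proof does not use (3). Invariance under $X\to UX$ gives an equation whose left side tends to $[F(r_1)-F(r_2)]\,h$, and the resolvent identity evaluates its right side. The same equations determine $F$ and $O_1$, so the single ring theorem is not needed as an input. Section 4 gives two examples. The appendices treat equal radii and points off the ring.

The tools are known. Extracting a difference quotient from a triangular argument is standard in noncommutative function theory [10, 11]. Ward (Schwinger–Dyson) identities on the unitary group were used for spectral densities in [12, 13]. The one-point formulas that we recover are due to Haagerup and Larsen [14], Haagerup and Schultz [15], and the authors of [4]. Our analysis of equation (21) follows [15]; see also [16]. What appears to be new is that the Ward identities close on the two-point function and give (4) at once.

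## 2. Non-Hermitian random matrices

### 2.1 Linearization

Let $e_1=\operatorname{diag}(1,0)$, $e_{\bar1}=\operatorname{diag}(0,1)$, and

$$\mathcal G(Q)=\left(Q\otimes1-e_1\otimes X-e_{\bar1}\otimes X^\dagger\right)^{-1},\qquad Q=\begin{pmatrix}z&i\bar w\\ iw&\bar z\end{pmatrix}.\tag{5}$$

Changing the phase of $w$ conjugates $\mathcal G$ by a diagonal matrix. For $w=-i\eta$,

$$\mathcal G=\begin{pmatrix}Y&-\eta\\ \eta&Y^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}g&b\\-a&g^\dagger\end{pmatrix}.$$

Each block has norm at most $1/\eta$, and

$$Yg=g^\dagger Y^\dagger=1-\eta a,\qquad Y^\dagger a=bY^\dagger=\eta g,\qquad \operatorname{Tr}a=\operatorname{Tr}b.\tag{6}$$

Let $Q$ and $P$ correspond to $(z_1,w_1)$ and $(z_2,w_2)$. Applying $\tau$ to each block, define

$$G(Q)=\tau\big(\mathcal G(Q)\big),\qquad K[C]=\tau\big(\mathcal G(Q)\,(C\otimes 1)\,\mathcal G(P)\big),\qquad C\in M_2(\mathbb C).$$

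We identify linear maps on $M_2(\mathbb C)$ with $4\times4$ matrices by $K[C]_{\alpha\mu}=\sum_{\beta,\nu}K^{\alpha\beta}_{\mu\nu}C_{\beta\nu}$. Then $K$ is the matrix of [8] and $h=K^{11}_{\bar1\bar1}$. The matrix $G(Q)\otimes G^T(P)$ is the map $C\mapsto G(Q)\,C\,G(P)$.

### 2.2 Averages in large N

Each of the two results has its own assumption.

**(A)** *For every word in $X,X^\dagger$, the mean normalized trace converges to the trace of the same word in $x,x^*$. Here $x$ is an element of a $C^*$-algebra with a tracial state, also denoted by $\tau$.*

This is the setting in which the moment expansion of [8] converges. The blocks of $\mathcal G$ are blocks of bounded continuous functions of the Hermitian matrix $\left(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\right)$, whose mean moments converge to those of a compactly supported measure. As $N\to\infty$, they can therefore be approximated by polynomials in the norm $\langle\frac1N\operatorname{Tr}|\cdot|^2\rangle^{1/2}$. Hence $G$ and $K$ exist for $w_1,w_2\ne0$, and are obtained by replacing $X$ with $x$. In particular they are real-analytic there.

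**(B)** *$X$ is biunitarily invariant, and the empirical law of its singular values converges weakly, in probability, to a non-random probability measure $\mu$ on $[0,\infty)$.*

Under (B) we need only self-averaging: *the normalized trace of any fixed product of the matrices (1) and their adjoints converges in probability to a constant.*

This follows from asymptotic freeness [17], in the following form. Let $U$ be Haar unitary, and let $\Sigma\geq0$ be deterministic, diagonal and uniformly bounded, with a limiting spectral law. Then the normalized trace of each word in $U,U^\dagger,\Sigma$ converges in probability to a constant depending only on that law.

In law, $X$ is unitarily conjugate to $U\Sigma$ with $U$ independent of $\Sigma$. For bounded deterministic $\Sigma$, self-averaging follows by polynomial approximation. For unbounded $\Sigma$, replace it by $\min(\Sigma,\Lambda)$. This changes each block of $\mathcal G$ by a bounded matrix of rank at most $2N(\mu[\Lambda,\infty)+o(1))$, so its effect on normalized traces vanishes as $\Lambda\to\infty$. For random $\Sigma$, condition on it along subsequences where its empirical law converges almost surely.

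The normalized traces are bounded, so averages of their products factorize in the limit. The limits are continuous in $z_j$ and $\eta_j>0$, because $\mathcal G$ is locally Lipschitz in $Q$, uniformly in $X$ and $N$.

### 2.3 Quaternionic R-transform

Assume (A), and identify words in the letters $1,\bar1$ with monomials in $x,x^*$. The planar, or free, cumulants are defined recursively by

$$\tau(W)=\sum_{W=\alpha_1W_1\cdots\alpha_nW_n}c_{\alpha_1\dots\alpha_n}\,\tau(W_1)\cdots\tau(W_n).\tag{7}$$

The sum runs over decompositions of a non-empty word $W$ into letters $\alpha_i$ and possibly empty words $W_i$ [18]. In a unitarily invariant matrix model these numbers are the sums of connected planar diagrams [19]. Möbius inversion over non-crossing partitions has at most $4^n$ terms, with coefficients of modulus at most $4^n$ [18]. Thus $|c_{\alpha_1\dots\alpha_n}|\le(16\|x\|)^n$, and

$$R(G)=\sum_{n\ge1}\sum_{\alpha_1,\dots,\alpha_n}c_{\alpha_1\dots\alpha_n}\,e_{\alpha_1}Ge_{\alpha_2}G\cdots Ge_{\alpha_n}\tag{8}$$

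converges for small $G$.

For small $\|Q^{-1}\|$, the geometric series for (5) gives

$$QG-1=\sum_{l\ge1}\sum_{\beta_1,\dots,\beta_l}\tau(\beta_1\cdots\beta_l)\,e_{\beta_1}Q^{-1}\cdots e_{\beta_l}Q^{-1}.$$

Insert (7). All sums converge absolutely, and the sum over each $W_i$ rebuilds one factor $G$. The right side becomes $R(G)G$, which proves the familiar equation

$$Q=G^{-1}+R(G).\tag{9}$$

This proof did not use the size or the form of $Q$. It applies to any invertible square matrix $Q$ with small inverse, and any two projections $e_1,e_{\bar1}$ of the same size.

## 3. Two-point eigenvector correlation function

### 3.1 Bethe–Salpeter equation

The kernel of [8], written as a map on $M_2(\mathbb C)$, is

$$B[C]=\sum_{n,l\ge1}\sum_{\alpha,\beta}c_{\alpha_1\dots\alpha_n\beta_1\dots\beta_l}\;e_{\alpha_1}G(Q)\cdots G(Q)e_{\alpha_n}\;C\;e_{\beta_1}G(P)\cdots G(P)e_{\beta_l}.\tag{10}$$

**Theorem 1.** *Assume (A). For small $\|Q^{-1}\|$ and $\|P^{-1}\|$, the series (10) converges and (3) holds. Its sum extends to all $w_1,w_2\neq0$ as a quotient of real-analytic functions, regular wherever $\det K\ne0$. Equation (3) holds at every regular point.*

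*Proof.* Take $\|C\|\le1$ and apply (9) to the $4\times4$ matrices

$$\hat Q=\begin{pmatrix}Q&-C\\0&P\end{pmatrix},\qquad \hat e_\alpha=\begin{pmatrix}e_\alpha&0\\0&e_\alpha\end{pmatrix}.$$

Inverting the triangular matrix in (5), and multiplying triangular matrices in (8), we get

$$\hat G=\begin{pmatrix}G(Q)&K[C]\\0&G(P)\end{pmatrix},\qquad R(\hat G)=\begin{pmatrix}R(G(Q))&B[K[C]]\\0&R(G(P))\end{pmatrix}.$$

The upper right block of (9) is therefore

$$-C=-G(Q)^{-1}K[C]\,G(P)^{-1}+B[K[C]],$$

which is (3).

Equivalently, $B=[G(Q)\otimes G^T(P)]^{-1}-K^{-1}$. On the connected set $w_1,w_2\ne0$, the functions $G$ and $K$ are real-analytic and $\det G=|\tau(g)|^2+\tau(a)^2>0$. This formula thus gives the extension, which is unique by the identity theorem. ∎

### 3.2 Traced product of resolvents

For the operator $x$ and large $|z_j|$, the same proof allows $w_1=w_2=0$. Put $\mathfrak g_j=\tau((z_j-x)^{-1})$ and $\mathfrak h=\tau((z_1-x)^{-1}(\bar z_2-x^*)^{-1})$. All the matrices in (3) are now diagonal, and we recover the formula of [8]

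$$\mathfrak h=\frac{\mathfrak g_1\bar{\mathfrak g}_2}{1-\mathfrak g_1\bar{\mathfrak g}_2B^{11}_{\bar1\bar1}} .$$

### 3.3 Biunitarily invariant ensembles

From now on we assume (B) in place of (A). Define

$$r_{in}^{-2}=\int\sigma^{-2}d\mu(\sigma),\qquad r_{out}^2=\int\sigma^2d\mu(\sigma),$$

allowing $r_{in}=0$ and $r_{out}=\infty$. The *open ring* is the set $r_{in}<|z|<r_{out}$.

**Theorem 2.** *Assume (B), with $\mu$ not a point mass. Let $z_1,z_2\neq0$, and let $\eta_1,\eta_2\to0$ at arbitrary rates.*

*(i) For $r>0$ one has $O_1(r)=F(r)(1-F(r))/(\pi r^2)$. If $F(r_1)\ne F(r_2)$, then $h$ converges to*

$$h_0=\pi\,\frac{\bar z_1(z_1-z_2)O_1(r_1)+z_2(\bar z_1-\bar z_2)O_1(r_2)}{|z_1-z_2|^2\,[F(r_1)-F(r_2)]}.\tag{11}$$

*(ii) On pairs of distinct points of the open ring, $h_0$ extends real-analytically across $r_1=r_2$, and $h\to h_0$ locally uniformly with all derivatives. Hence (4) holds there.*

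*(iii) If $r_1,r_2>r_{out}$, then $h\to(z_1\bar z_2-r_{out}^2)^{-1}$. If $r_1,r_2<r_{in}$, then $h\to(r_{in}^2-z_1\bar z_2)^{-1}$.*

When $\mu$ is a point mass, the ring collapses to a circle. The proof below then gives (i) and (iii) off that circle.

**The Ward identity.** Let $A^\dagger=-A$, and let $\delta$ be the derivative at $t=0$ along $X\to e^{-tA}X$. Then $\delta Y=A(z-Y)$ and $\delta Y^\dagger=-(\bar z-Y^\dagger)A$. Differentiating the inverse matrix $\mathcal G$ gives

$$\delta g=-g\,\delta Y\,g+b\,\delta Y^\dagger a,\qquad \delta a=-a\,\delta Y\,g-g^\dagger\delta Y^\dagger a .$$

By (6), the matrix $Y$ drops out:

$$\begin{aligned}
\delta g&=gA-z\,gAg-\bar z\,bAa,\\
\delta g^\dagger&=-Ag^\dagger+\bar z\,g^\dagger Ag^\dagger+z\,aAb,\\
\delta a&=aA-Aa-z\,aAg+\bar z\,g^\dagger Aa.
\end{aligned}\tag{12}$$

If $M$ is a product of matrices $g_j,g_j^\dagger,a_j$, then $\delta M$ is a finite sum $\sum_l S_lAT_l$ with bounded factors. Invariance of the ensemble gives $\langle\sum_lS_lAT_l\rangle=0$. By complex linearity this holds for every matrix $A$. Take for $A$ the matrix unit $E_{ij}$, read off the $(i,j)$ entry and sum over $i,j$. The result is $\langle\sum_l\operatorname{Tr}S_l\operatorname{Tr}T_l\rangle=0$, and factorization yields

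$$\sum_l\tau(S_l)\,\tau(T_l)=0.\tag{13}$$

**One factor.** Put $f=z\tau(g)$ and $v=\tau(a)=\tau(b)$. Each singular value of $Y$ exceeds the corresponding one of $X$ by at most $r$, so $v>0$. For $M=a$, identity (13) reads $v(\bar f-f)=0$, so $f$ is real. For $M=g$ it gives, after multiplication by $z$,

$$f(1-f)=r^2v^2.\tag{14}$$

**Two factors.** Besides $h=\tau(g_1g_2^\dagger)$, introduce

$$k=\tau(a_1a_2),\qquad p=\tau(g_1a_2),\qquad q=\tau(a_1g_2^\dagger).$$

For $M=g_1g_2^\dagger$ and $M=a_1a_2$, identity (13) reads

$$\begin{aligned}
\big[\tau(g_1)\tau(g_2^\dagger)-f_1h-\bar z_1v_1q\big]+\big[-\tau(g_1)\tau(g_2^\dagger)+f_2h+z_2v_2p\big]&=0,\\
\big[v_1v_2-k-z_1v_1p+f_1k\big]+\big[k-v_1v_2-f_2k+\bar z_2v_2q\big]&=0,
\end{aligned}$$

where each bracket comes from varying one factor. Thus

$$(f_1-f_2)\,h=z_2v_2\,p-\bar z_1v_1\,q,\tag{15}$$

$$(f_1-f_2)\,k=z_1v_1\,p-\bar z_2v_2\,q.\tag{16}$$

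Next, $Y_1-Y_2=z_1-z_2$. Evaluating $\tau(a_2(Y_1-Y_2)g_1)$ and $\tau(g_2^\dagger(Y_2^\dagger-Y_1^\dagger)a_1)$ by (6), we get the resolvent identities

$$(z_1-z_2)\,p=v_2-\eta_1k-\eta_2h,\tag{17}$$

$$(\bar z_2-\bar z_1)\,q=v_1-\eta_2k-\eta_1h.\tag{18}$$

Formula (11) is already visible: set $\eta_j=0$ in (17) and (18), and substitute into (15). To justify this we need the limits of $f$ and $v$.

### 3.4 One-point functions

Take $(z_1,\eta_1)=(z,\eta)$ with $z\ne0$, and take $z_2=0$. Then $f_2=0$ and $v_2=m(\eta_2)$, where

$$m(u)=\int\frac{u}{u^2+\sigma^2}\,d\mu(\sigma).$$

Put $u=\eta+f/v$. By (14), $0<f<1$, so $u>\eta$. Eliminating $p$ and $q$ from (15)–(18) gives

$$uh+\eta_2k=v,\qquad uk+\eta_2h=m(\eta_2).$$

We are free to choose $\eta_2=u$, which makes the left sides equal. Hence

$$v=m(u),\qquad f=(u-\eta)\,m(u).\tag{19}$$

Define

$$\phi(u)=u\,m(u),\qquad \psi(u)=\frac{u}{m(u)}-u^2=\frac{\int\sigma^2(u^2+\sigma^2)^{-1}d\mu}{\int(u^2+\sigma^2)^{-1}d\mu}.\tag{20}$$

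Then (14) becomes

$$r^2=\left(1-\frac\eta u\right)\big(\psi(u)+\eta u\big).\tag{21}$$

Both $\phi$ and $\psi$ are analytic for $u>0$. Clearly $\phi'>0$ and $\phi(\infty)=1$. With $I_n=\int(u^2+\sigma^2)^{-n}d\mu$, the Cauchy–Schwarz inequality gives $\psi'=2u(I_2/I_1^2-1)>0$. By monotone convergence, $\psi$ runs from $r_{in}^2$ to $r_{out}^2$.

The right side of (21) is therefore strictly increasing in $u>\eta$, and it tends to $\psi(u)$ as $\eta\to0$. So (21) determines $u$, and there are three cases.

- **In the open ring,** the implicit function theorem shows that $u$ extends analytically in $(r,\eta)$ across $\eta=0$, where it equals $\psi^{-1}(r^2)$. By (19), $f$ and $v$ extend too. The limit of $v$ is positive, and the limit of $f$ is the strictly increasing function $\phi(\psi^{-1}(r^2))$.
- **For $r\ge r_{out}$,** we have $u\to\infty$. Then $v\le1/u\to0$ and $f=\phi(u)-\eta v\to1$.
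- **For $0<r\le r_{in}$,** we have $u\to0$. Then $v\le u/r_{in}^2\to0$ and $f\to0$.

In every case $f$ converges to a function of $r$. Since $\tau(g)=f/z$ with $0<f<1$, definition (2) and Stokes' theorem identify this function as $F(r)$. By (14),

$$v^2\to\pi O_1(r)=\frac{F(r)(1-F(r))}{r^2}.$$

### 3.5 Removing the regularization

Regard (15)–(18) as a linear system for $(p,q,h,k)$. By Section 3.4, its coefficients converge as $\eta_1,\eta_2\to0$. The limiting system is triangular, with diagonal entries

$$z_1-z_2,\qquad \bar z_2-\bar z_1,\qquad F(r_1)-F(r_2),\qquad F(r_1)-F(r_2).$$

If $F(r_1)\ne F(r_2)$, it is invertible, so $(p,q,h,k)$ converges to its solution. Writing $v_j$ for the limiting values, this solution has $p=v_2/(z_1-z_2)$ and $q=v_1/(\bar z_2-\bar z_1)$. Equation (15) then gives

$$[F(r_1)-F(r_2)]\lim h=\frac{\pi z_2O_1(r_2)}{z_1-z_2}+\frac{\pi\bar z_1O_1(r_1)}{\bar z_1-\bar z_2}.$$

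This is (11), and (i) is proved.

If both points lie in the open ring and $r_1\ne r_2$, then $F(r_1)\neq F(r_2)$, and the coefficients are real-analytic across $\eta_1=\eta_2=0$. By Cramer's rule, so is $h$. Its derivatives therefore converge locally uniformly, which proves (ii) for $r_1\ne r_2$. Appendix A gives the same conclusion at equal radii, and Appendix B proves (iii).

## 4. Examples

Formula (20) gives $F=\phi(\psi^{-1}(r^2))$ directly from the singular values.

- *Ginibre ensemble.* The quarter-circle law satisfies $m(u+m)=1$. Hence $\psi=\phi$ and $F(r)=r^2$ for $r<1$. In the open ring,
$$h_0=\frac{1-z_1\bar z_2}{|z_1-z_2|^2}-1,\qquad O_2=-\frac{1-z_1\bar z_2}{\pi^2|z_1-z_2|^4},$$
which is the result of Chalker and Mehlig [2].

- *Spherical ensemble.* For the ratio of two independent Ginibre matrices, $d\mu=\frac2\pi(1+\sigma^2)^{-1}d\sigma$ [15]. Hence $m(u)=1/(1+u)$, $\psi(u)=u$ and $F(r)=r^2/(1+r^2)$. Then
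$$h_0=\frac1{|z_1-z_2|^2}+\frac{z_2}{(z_1-z_2)(1+r_2^2)}-\frac{\bar z_1}{(\bar z_1-\bar z_2)(1+r_1^2)},\qquad O_2=-\frac1{\pi^2|z_1-z_2|^4}.$$
This ensemble has no moment expansion, and the validity of (4) for it was assumed in [8]. It is covered by Theorem 2.

## 5. Summary

For ensembles with a bounded limit in moments, the Bethe–Salpeter equation is the corner block of the one-point equation. For biunitarily invariant ensembles satisfying (B), the two-point function can be found without its kernel. The denominator $F(r_1)-F(r_2)$ comes from the Ward identity, and the denominator $|z_1-z_2|^2$ from the resolvent identity. The only input from random matrix theory in that proof is the self-averaging of bounded traces.

All statements concern the planar functions (2). They do not address the exchange of the limits in $N$ and $\eta$, or the microscopic universality conjectured in [8].

## Appendix A. Equal radii

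For $M=g_1a_2$, identity (13) reads

$$\big[\tau(g_1)v_2-f_1p-\bar z_1v_1k\big]+\big[p-\tau(g_1)v_2-f_2p+\bar z_2v_2h\big]=0,$$

that is,

$$(1-f_1-f_2)\,p=\bar z_1v_1k-\bar z_2v_2h.\tag{22}$$

Subtracting (15) from (16) gives

$$(f_1-f_2)(k-h)=(v_1-v_2)(z_1p+\bar z_2q)+v_2(z_1-z_2)p-v_1(\bar z_2-\bar z_1)q .$$

Insert (17) and (18) in the last two terms, and use $f_j+\eta_jv_j=\phi(u_j)$ and $v_j=m(u_j)$. For $u_1\ne u_2$ we obtain

$$k-h=\frac{m(u_1)-m(u_2)}{\phi(u_1)-\phi(u_2)}\,\big[z_1p+\bar z_2q+(\eta_1+\eta_2)k-v_1-v_2\big].\tag{23}$$

Since $\phi'>0$, the quotient is analytic for all $u_1,u_2>0$. By (21), $u_1$ is strictly increasing in $r_1$, so (23) extends to $u_1=u_2$ by continuity.

Now use the linear system (17), (18), (22), (23). In the open ring its coefficients are real-analytic across $\eta_1=\eta_2=0$. At $\eta_1=\eta_2=0$ and $z_1\neq z_2$, the first two equations determine $p$ and $q$. The last two then determine $\bar z_1v_1k-\bar z_2v_2h$ and $k-h$. If $r_1=r_2$, we have $v_1=v_2>0$ and $\bar z_1\ne\bar z_2$, so these two combinations determine $h$ and $k$. The system is thus invertible, and Cramer's rule shows that $h$ extends real-analytically near such a point as well. This completes the proof of (ii).

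## Appendix B. Points off the ring

Put $(r_*,\epsilon)=(r_{out},1)$ if both points lie outside the ring, and $(r_*,\epsilon)=(r_{in},-1)$ if both lie in the hole. Equation (21) can be written as

$$r^2-\psi(u)=(2\phi(u)-1)\frac\eta v-\eta^2 .$$

By Section 3.4, $\psi(u)\to r_*^2$ and $2\phi(u)-1\to\epsilon$. Hence $\eta_j/v_j\to\epsilon(r_j^2-r_*^2)>0$.

The matrix $a_2/\eta_2$ decreases in $\eta_2$, and $0\le\eta_1a_1\le1$. For $\eta_2<\eta'$ we therefore have

$$0\le\frac{\eta_1k}{\eta_2}\le\frac{\eta_1v_1}{\eta'^2}+\frac{v(z_2,\eta_2)}{\eta_2}-\frac{v(z_2,\eta')}{\eta'} .$$

Let $\eta_1,\eta_2\to0$ and then $\eta'\to0$. Since $v/\eta$ has a finite limit, we get $\eta_1k/\eta_2\to0$. It follows that $\eta_1k/v_2\to0$ and $v_1k/v_2\to0$.

Divide (17) and (22) by $v_2$, and put $\tilde p=p/v_2$. The resulting linear system for $(\tilde p,h)$ tends to

$$(z_1-z_2)\,\tilde p+\epsilon(r_2^2-r_*^2)\,h=1,\qquad -\epsilon\,\tilde p+\bar z_2h=0 .$$

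Its determinant is $z_1\bar z_2-r_*^2\ne0$. Hence $h\to\epsilon/(z_1\bar z_2-r_*^2)$, which is (iii). ∎

## References

[1] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press (2005).

[2] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81** (1998) 3367; B. Mehlig and J. T. Chalker, J. Math. Phys. **41** (2000) 3233.

[3] R. A. Janik, W. Nörenberg, M. A. Nowak, G. Papp and I. Zahed, *Correlations of eigenvectors for non-Hermitian random-matrix models*, Phys. Rev. E **60** (1999) 2699.

[4] S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, *Squared eigenvalue condition numbers and eigenvector correlations from the single ring theorem*, arXiv:1608.04923.

[5] P. Bourgade and G. Dubach, *The distribution of overlaps between eigenvectors of Ginibre matrices*, arXiv:1801.01219.

[6] G. Dubach, *On eigenvector statistics in the spherical and truncated unitary ensembles*, Electron. J. Probab. **26** (2021).

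[7] G. Cipolloni, L. Erdős and Y. Xu, *Optimal decay of eigenvector overlap for non-Hermitian random matrices*, arXiv:2411.16572.

[8] M. A. Nowak and W. Tarnowski, *Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach*, arXiv:1801.02526.

[9] P. Bousseyroux, *A rank-two spherical transform for eigenvector and singular-vector overlaps*, arXiv:2609.22334.

[10] D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, *Foundations of Free Noncommutative Function Theory*, American Mathematical Society (2014).

[11] R. Speicher, *Lecture notes on "Non-Commutative Distributions"*, arXiv:2009.03589.

[12] L. Pastur and V. Vasilchuk, *On the law of addition of random matrices*, Commun. Math. Phys. **214** (2000) 249.

[13] A. Guionnet, M. Krishnapur and O. Zeitouni, *The single ring theorem*, Ann. of Math. **174** (2011) 1189.

[14] U. Haagerup and F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal. **176** (2000) 331.

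[15] U. Haagerup and H. Schultz, *Brown measures of unbounded operators affiliated with a finite von Neumann algebra*, Math. Scand. **100** (2007) 209.

[16] P. Zhong, *Brown measure of R-diagonal operators, revisited*, arXiv:2204.01896.

[17] D. Voiculescu, *Limit laws for random matrices and free products*, Invent. Math. **104** (1991) 201; G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press (2010), Section 5.4.

[18] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press (2006), Lectures 10, 11 and 13.

[19] E. Brézin, C. Itzykson, G. Parisi and J.-B. Zuber, *Planar diagrams*, Commun. Math. Phys. **59** (1978) 35.
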